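# The Price of Stationarity in Markov Decision Models with Weighted Discounted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of nonnegative rewards in a finite Markov decision model is evaluated by a weighted sum of $K$ discounted criteria. Stationary strategies are then not optimal in general, and we ask how much they can lose. The answer is governed by an explicit number $\Theta$: the sum, over all criteria except the most patient one, of the largest share of the total weight that the criterion ever has. For all weights and discount factors, the worst ratio of the value to the reward of the best randomized stationary strategy lies between $1+\Theta/8$ and $1+\Theta$. For $K$ equal weights the worst case is of order $\log K$. For two criteria the ratio is exactly $1+(1-\lambda)\lambda^{\lambda/(1-\lambda)}$, where $\lambda$ is the weight of the most patient criterion. If one stationary strategy must serve all initial states, the ratio is exactly $1/\lambda$, for every $K$. Finally, the best stationary strategy can be approximated in polynomial time within the factor $K$, and within no smaller constant factor unless P = NP.

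*AMS subject classification.* Primary: 90C40.

*Key words.* Markov decision models, several discount factors, stationary strategies, worst-case ratio, approximation.

---

A planner who acts for several parties with different degrees of patience usually maximizes a weighted sum of their discounted rewards. The relative importance of the parties then changes with time, and so does the best decision in a given state. Yet operating rules are often required to depend on the state alone. It is natural to ask what this requirement costs.

Feinberg and Shwartz (1994) developed the theory of weighted discounted criteria and proved that a finite model has an optimal Markov strategy which eventually becomes stationary. Their Examples 1.1 and 1.3 exhibit three phenomena. A Markov strategy may be better than all randomized stationary strategies, randomization may improve on all nonrandomized stationary strategies, and the best stationary strategy may change with the initial state. The gaps in those examples are a few percent. This paper determines how large the three gaps can be.

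The later results known to us are qualitative or computational. Jackson and Yariv (2015) and Pitis (2023) showed, from different axioms, that aggregating unequal time preferences is incompatible with a single stationary objective. Feinberg (2000) proved that optimization over stationary strategies is NP-hard for weighted discounted problems with constraints. The closest work is Bahmani, Paul, Schewe, Tasdighi Kalat, and Trivedi (2026). They proved NP-hardness without constraints, even for two criteria with a common reward, and gave further examples in which stationarity reduces welfare. We are not aware of a published characterization of the worst-case loss, or of the limits of approximation.

Section I defines the price of stationarity. In Section II we determine the relative loss, up to an absolute constant, for arbitrary weights and discount factors. Section III gives the exact price for two criteria, and the exact price for any number of criteria when all initial states must be served at once. In Section IV we turn the lower bounds into limits on efficient computation. The exact price for a given initial distribution and $K\ge3$ remains open.

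## I. Definitions and examples.

A *model* consists of

(i) a finite state space $\mathbf X$ and finite action sets $\mathbf A(x)$,

(ii) transition probabilities $p(y\mid x,a)$,

(iii) a one-step reward $r(x,a)\ge0$.

A *criterion* consists of $K\ge2$ discount factors $1>\beta_1>\dots>\beta_K>0$ and positive weights $\lambda_1,\dots,\lambda_K$ with sum 1. We put

$$d(t)=\sum_{k=1}^K\lambda_k\beta_k^t,\qquad \Lambda_k=\lambda_1+\dots+\lambda_k .$$

By the Cauchy–Schwarz inequality, $\ln d$ is strictly convex on the real line.

A strategy may use the whole history and may randomize. A *randomized stationary* strategy draws its action from a distribution that depends only on the current state. It is called *stationary* if these distributions are degenerate. For a strategy $\pi$ and an initial distribution $\mu$ let

$$U_k(\mu;\pi)=\mathbb E^\pi_\mu\sum_{t=0}^\infty\beta_k^t\,r(x_t,a_t),\qquad
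V(\mu;\pi)=\sum_{k=1}^K\lambda_kU_k(\mu;\pi)=\mathbb E^\pi_\mu\sum_{t=0}^\infty d(t)\,r(x_t,a_t).$$

We write $x$ for $\mu$ when $\mu$ is concentrated at $x$. Let $V(\mu)$, $V^{rs}(\mu)$, and $V^s(\mu)$ be the suprema of $V(\mu;\pi)$ over all, randomized stationary, and stationary strategies, respectively. Criteria with separate reward functions are treated in Corollary 2.7.

We use the following facts about a finite problem with one discount factor (Blackwell 1962, 1965). Its value is the unique solution of the optimality equation, and a stationary strategy attaining the maximum in that equation is optimal at every state. Let $\phi_k$ be such a strategy for $U_k$.

The *price of stationarity* is

$$\Pi(d)=\sup\frac{V(\mu)}{V^{rs}(\mu)},$$

where the supremum is over all models and all $\mu$ with $V(\mu)>0$. The *uniform price* $\Pi^*(d)$ is the infimum of the numbers $c$ such that every model has a randomized stationary strategy $\sigma$ with $cV(x;\sigma)\ge V(x)$ for all $x$. Our upper bounds use only nonrandomized strategies. Hence all results on $\Pi$ and $\Pi^*$ also hold if randomization is forbidden.

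The *share* of criterion $k$ at epoch $t=0,1,\dots$ and its *peak share* are

$$q_k(t)=\frac{\lambda_k\beta_k^t}{d(t)},\qquad \hat q_k=\sup_{t}q_k(t).$$

Since $q_1(t)\to1$, we have $\hat q_1=1$. Define

$$\Theta=\sum_{k=2}^K\hat q_k .$$

The inequality $d(t)\ge\Lambda_k\beta_k^t$ gives

$$\Theta\le\sum_{k=2}^K\frac{\lambda_k}{\Lambda_k}\le\min\Big\{K-1,\ \ln\frac1{\lambda_1}\Big\}, \tag{1.1}$$

where we used $\lambda_k/\Lambda_k\le\ln(\Lambda_k/\Lambda_{k-1})$.

**Example 1.1.** Example 1.1 of Feinberg and Shwartz (1994) has equal weights and discount factors $3/5$ and $1/5$. In that model $V/V^{rs}\approx1.035$. Here $\Theta=1/2$, and Theorems 3.1 and 3.3 below give $\Pi(d)=5/4$ and $\Pi^*(d)=2$. Thus a stationary strategy fitted to the initial distribution always secures 80% of the value. A single stationary strategy for all initial states can be guaranteed only 50%.

**Remark 1.2.** Suppose that no state with more than one action can be visited twice. Then the actions of a randomized stationary strategy may be drawn in advance, independently for all states. Therefore $V^{rs}(\mu)=V^s(\mu)$ in such a model.

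## II. The price of stationarity for arbitrary criteria.

We begin with the upper bound.

**Theorem 2.1.** *For every model and every $\mu$,*

$$V(\mu)\le\sum_{k=1}^K\hat q_kV(\mu;\phi_k)\le(1+\Theta)\max_kV(\mu;\phi_k).$$

**Proof.** Since $r\ge0$ and $\lambda_k\beta_k^t\le\hat q_kd(t)$, every strategy $\pi$ satisfies

$$\lambda_kU_k(\mu;\pi)\le\lambda_kU_k(\mu;\phi_k)\le\hat q_kV(\mu;\phi_k).$$

Sum over $k$. ■

This argument considers only $K$ stationary strategies. We shall show that, for every criterion, the whole class of randomized stationary strategies improves the worst-case relative loss by at most a constant factor.

The first lemma is the formula for the magnitude of a finite subset of the line; see Leinster and Willerton (2013).

**Lemma 2.2.** *Let $b_1,\dots,b_n\in[0,1)$. Put $G_{ii}=1$ and $G_{ij}=G_{ji}=b_{i+1}\cdots b_j$ for $0\le i<j\le n$. There are positive numbers $m_0,\dots,m_n$ such that*

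$$\sum_{i=0}^nm_iG_{ij}=1\ \text{ for all } j,\qquad \sum_{i=0}^nm_i=1+\sum_{i=1}^n\frac{1-b_i}{1+b_i}.$$

**Proof.** Set $b_0=b_{n+1}=0$ and

$$m_i=\frac1{1+b_i}+\frac1{1+b_{i+1}}-1=\frac1{1+b_{i+1}}-\frac{b_i}{1+b_i}.$$

These numbers are positive and have the stated sum. By the second expression, $\sum_{i\le j}m_iG_{ij}$ telescopes to $1/(1+b_{j+1})$. Symmetrically, $\sum_{i\ge j}m_iG_{ij}=1/(1+b_j)$. Adding the two sums and subtracting $m_j$ gives 1. ■

For nonnegative integers $s,t$ define

$$B(s,t)=\frac{d(s+t)}{\sqrt{d(2s)d(2t)}}=\sum_{k=1}^K\sqrt{q_k(2s)q_k(2t)} . \tag{2.1}$$

Strict convexity of $\ln d$ gives $B(s,t)<1$ for $s\ne t$. If $s\le t\le u$, then $s+u$ and $2t$ lie between $s+t$ and $t+u$, and the two pairs have the same sum. Hence $d(s+u)d(2t)\le d(s+t)d(t+u)$, that is,

$$B(s,u)\le B(s,t)B(t,u). \tag{2.2}$$

**Lemma 2.3.** *Let $0\le t_0<\dots<t_n$ be integers and $b_i=B(t_{i-1},t_i)$. Then*

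$$\Pi(d)\ge1+\sum_{i=1}^n\frac{1-b_i}{1+b_i}.$$

**Proof.** Take $m_i$ and $G_{ij}$ from Lemma 2.2. The model has one decision state, which is reached along a deterministic chain. The process starts $t_i$ steps before this state with probability $cm_i/\sqrt{d(2t_i)}$, where $c$ is a normalizing constant. At the decision state there are actions $j=0,\dots,n$. Action $j$ produces a single reward $1/\sqrt{d(2t_j)}$ exactly $t_j$ periods later, and the process is then absorbed. All other rewards are zero.

If action $j$ is used after start $i$, this start contributes $cm_iB(t_i,t_j)$. The Markov strategy that uses action $i$ at epoch $t_i$ therefore earns $c\sum_im_i$. By (2.2), the stationary strategy that uses action $j$ earns

$$c\sum_im_iB(t_i,t_j)\le c\sum_im_iG_{ij}=c .$$

Remark 1.2 completes the proof. ■

It remains to connect $B$ with $\Theta$. Let

$$\theta(t)=\sum_{u=0}^{t-1}\sum_{k=1}^K\big(q_k(u+1)-q_k(u)\big)^+$$

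be the total share that has changed hands by epoch $t$. Clearly $0\le\theta(t+1)-\theta(t)\le1$. Each $\ln q_k$ is concave, so each $q_k$ is unimodal. The total increase of $q_k$ over an interval is thus its maximum there minus its initial value. Consequently

$$\theta(t)-\theta(s)=\sum_{k=1}^K\max_{s\le u\le t}q_k(u)-1\quad(s\le t),\qquad \lim_{t\to\infty}\theta(t)=\Theta . \tag{2.3}$$

The next lemma says that the vector of shares cannot travel far while its end points keep a large overlap.

**Lemma 2.4.** *If $s<t$, then $\theta(2t)-\theta(2s)\le1+2\ln\big(1/B(s,t)\big)$.*

**Proof.** Let $v=s+t$, and let $\ln\gamma$ be the derivative of $\ln d$ at $v$. The function

$$g(u)=\frac{d(u)}{d(v)\gamma^{u-v}}$$

is nonincreasing for $u\le v$ and nondecreasing for $u\ge v$. Also $g(v)=1$ and $g(2s)g(2t)=B(s,t)^{-2}$.

Let $\beta_k\ge\gamma$. Then $q_k(u)g(u)$ is a positive multiple of $(\beta_k/\gamma)^u$, and so it is nondecreasing. Hence $q_k$ is nondecreasing up to epoch $v$, and for $u\ge v$

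$$\big(q_k(u)-q_k(u+1)\big)^+\le q_k(u)\Big(1-\frac{g(u)}{g(u+1)}\Big)\le q_k(u)\ln\frac{g(u+1)}{g(u)} .$$

The maximum of $q_k$ on $[2s,2t]$ is at most $q_k(2t)$ plus its total decrease on $[v,2t]$. Since the shares sum to 1 at every epoch,

$$\sum_{k:\,\beta_k\ge\gamma}\ \max_{2s\le u\le2t}q_k(u)\le1+\sum_{u=v}^{2t-1}\ln\frac{g(u+1)}{g(u)}=1+\ln g(2t).$$

If $\beta_k<\gamma$, then $q_k(u)g(u)$ is decreasing. The same argument with time reversed bounds the sum over these $k$ by $1+\ln g(2s)$. Add the two bounds and use (2.3). ■

**Theorem 2.5.** *For every weighted discounted criterion,*

$$1+\frac{\Theta}{8}\le\Pi(d)\le1+\Theta .$$

**Proof.** The upper bound is Theorem 2.1. For the lower bound we use the identity $(1-b)/(1+b)=\tanh(\frac12\ln\frac1b)$.

Suppose first that $\Theta\le7$. As $t\to\infty$ we have $B(0,t)\to\sqrt{\lambda_1}$, and $\sqrt{\lambda_1}\le e^{-\Theta/2}$ by (1.1). Lemma 2.3 with the two points $0,t$ gives $\Pi(d)\ge1+\tanh(\Theta/4)$. Since $\tanh$ is concave on $[0,\infty)$ and $\tanh(7/4)>7/8$, this is at least $1+\Theta/8$.

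Now let $\Theta>7$, and fix $N$ with $\theta(2N)>7$. Put $t_0=0$. As long as $\theta(2N)-\theta(2t_{i-1})>7$, let $t_i$ be the first integer for which

$$\Delta_i=\theta(2t_i)-\theta(2t_{i-1})\ge5/2 .$$

Then $\Delta_i<9/2$, so $\theta(2N)-\theta(2t_i)>5/2$. When the remainder is at most 7, finish with $t_n=N$. All the increments $\Delta_i$ now belong to $[5/2,7]$, and their sum is $\theta(2N)$.

By Lemma 2.4, the numbers $b_i=B(t_{i-1},t_i)$ satisfy

$$\frac{1-b_i}{1+b_i}\ge\tanh\frac{\Delta_i-1}{4}\ge\frac{\Delta_i}{8}.$$

The last inequality follows by concavity from $\tanh(3/8)>5/16$ and $\tanh(3/2)>7/8$. Lemma 2.3 gives $\Pi(d)\ge1+\theta(2N)/8$. Let $N\to\infty$. ■

The bounds become closer when only the weights, or only the discount factors, are prescribed. Put

$$L(\lambda)=1+\sum_{k=2}^K\frac{\sqrt{\Lambda_k}-\sqrt{\Lambda_{k-1}}}{\sqrt{\Lambda_k}+\sqrt{\Lambda_{k-1}}} .$$

**Corollary 2.6.** *For given weights, the supremum of $\Pi(d)$ over the discount factors satisfies*

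$$1+\frac14\sum_{k=2}^K\frac{\lambda_k}{\Lambda_k}\le L(\lambda)\le\sup_\beta\Pi(d)\le1+\sum_{k=2}^K\frac{\lambda_k}{\Lambda_k}.$$

*For equal weights it lies between $(H_K+3)/4$ and $H_K=1+\frac12+\dots+\frac1K$.*

**Proof.** The $k$th term of $L(\lambda)$ equals $\lambda_k/(\sqrt{\Lambda_k}+\sqrt{\Lambda_{k-1}})^2$, which gives the first inequality. The last follows from (1.1). For the middle one, take an integer $M\ge2$ and set

$$\beta_k=1-M^{-2(K-k+1)},\qquad \tau_j=M^{2(K-j)+1},\qquad j,k=1,\dots,K. \tag{2.4}$$

As $M\to\infty$, $\beta_k^{\tau_j}$ tends to 1 if $k\le j$ and to 0 otherwise. Hence

$$d(\tau_i+\tau_j)\to\Lambda_{\min(i,j)}, \tag{2.5}$$

and $B(\tau_k,\tau_{k-1})\to\sqrt{\Lambda_{k-1}/\Lambda_k}$. Apply Lemma 2.3 to $\tau_K<\dots<\tau_1$. ■

**Corollary 2.7.** *For any $K$ distinct discount factors, the supremum of $\Pi(d)$ over the weights equals $K$. The worst ratio is also $K$ if every criterion may have its own reward function $r_k\ge0$.*

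**Proof.** In both cases the value is at most the sum of the $K$ separate optimal values, taken with their weights. Each of these is at most $V^s(\mu)$, so the ratio is at most $K$.

For the converse choose weights with

$$\lambda_{k+1}/\lambda_k=(\beta_k/\beta_{k+1})^{(2(K-k)-1)M}.$$

At epoch $2(K-j)M$ we have $q_{k+1}/q_k=(\beta_k/\beta_{k+1})^{(2(j-k)-1)M}$. Thus the share of criterion $j$ at this epoch tends to 1 as $M\to\infty$. By (2.1), $B((i-1)M,iM)\to0$ for $i=1,\dots,K-1$. Apply Lemma 2.3. ■

**Example 2.8.** Close discount factors do not make stationarity cheap. Take equal weights and $\beta_k=\beta\rho^{k-1}$, where $0<\rho<1$. With $z=\rho^t$ we have $q_k(t)\ge z^{k-1}(1-z)$, and for $k\ge2$ the right side exceeds $1/(ek)$ at $z=1-1/k$. Hence $\Theta\ge(H_K-1)/e$ when $\rho$ is close enough to 1, and $\Pi(d)$ is of order $\log K$.

**Remark 2.9.** Lemma 2.3 uses only the strict convexity of $\ln d$, so it also applies to continuous mixtures of discount factors. For the hyperbolic function $d(t)=(1+t)^{-a}$, $a>1$, we have $B(s,t)\to0$ as $t\to\infty$ for every $s$. Therefore $\Pi(d)=\infty$.

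## III. Exact values.

Throughout this section $\lambda=\lambda_1$. Both lower bounds use the following *stopping model*, specified by numbers $z_0,\dots,z_n\ge0$ and an integer $T\ge1$.

There are sites $0,\dots,n$. At site $j$ the controller may stop, receive $z_j\beta_1^{-jT}$, and be absorbed. At a site $j<n$ the controller may instead wait, which leads to site $j+1$ along a deterministic chain of $T$ steps. There are no other rewards.

We multiply all rewards earned from initial site $i$ by $\beta_1^{iT}$ and call the results *scaled*. The scaled reward for starting at $i$ and stopping at $j\ge i$ is

$$z_j\,\frac{d((j-i)T)}{\beta_1^{(j-i)T}} . \tag{3.1}$$

The fraction equals 1 for $j=i$. For $j>i$ it lies between $\lambda$ and $d(T)/\beta_1^T$, and the latter tends to $\lambda$ as $T\to\infty$.

**Theorem 3.1.** *If $K=2$, then for all $\beta_1>\beta_2$*

$$\Pi(d)=1+(1-\lambda)\lambda^{\lambda/(1-\lambda)} .$$

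**Proof.** We first prove the upper bound. Let $U(x)=U_1(x;\phi_1)$ and $\delta=\beta_1-\beta_2$. For a strategy $\pi$ put

$$A(\pi)=U_2(\mu;\pi),\qquad C(\pi)=\delta\,\mathbb E^\pi_\mu\sum_{t=0}^\infty\beta_2^tU(x_{t+1}).$$

The identity $\beta_1^n=\beta_2^n+\delta\sum_{t<n}\beta_2^t\beta_1^{n-1-t}$ yields

$$V(\mu;\pi)=A(\pi)+\lambda\delta\,\mathbb E^\pi_\mu\sum_{t=0}^\infty\beta_2^t\sum_{n>t}\beta_1^{n-1-t}r(x_n,a_n). \tag{3.2}$$

Given the history up to $x_{t+1}$, the inner sum has expectation at most $U(x_{t+1})$. For a stationary strategy $\phi$ this expectation equals $U_1(x_{t+1};\phi)$.

For $b\in(0,1]$ consider the standard problem with discount factor $\beta_2$ and reward

$$r^b(x,a)=r(x,a)+b\delta\sum_yp(y\mid x,a)U(y).$$

Let $W_b$ be its value function, let $\psi_b$ be a stationary optimal strategy, and set

$$w(b)=\sum_x\mu(x)W_b(x)=\max_\pi\,[A(\pi)+bC(\pi)].$$

By (3.2), $V(\mu)\le w(\lambda)$. The function $w$ is the maximum of finitely many affine functions, and $w'(b)=C(\psi_b)$ wherever $w$ is differentiable.

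The function $U$ satisfies the optimality equation for $b=1$, so $W_1=U$. Since $r^b\ge br^1$, we have $W_b\ge bU$. If $P$ and $r_\psi$ are the transition matrix and the reward vector of $\psi_b$, then

$$W_b=r_\psi+b\delta PU+\beta_2PW_b\le r_\psi+\beta_1PW_b .$$

Iteration gives $U_1(\cdot\,;\psi_b)\ge W_b\ge bU$. Put $v=V^s(\mu)$. By (3.2), for all but finitely many $b$,

$$v\ge V(\mu;\psi_b)\ge A(\psi_b)+\lambda bC(\psi_b)=w(b)-(1-\lambda)\,b\,w'(b).$$

This says that $(w(b)-v)\,b^{-1/(1-\lambda)}$ is nondecreasing. Moreover, $\lambda w(1)=\lambda U_1(\mu;\phi_1)\le v$. Therefore

$$V(\mu)-v\le w(\lambda)-v\le\lambda^{1/(1-\lambda)}\Big(\frac v\lambda-v\Big)=(1-\lambda)\lambda^{\lambda/(1-\lambda)}\,v .$$

For the lower bound take $n\ge3$ and put

$$\zeta=\lambda^{-1/(n-1)},\qquad \eta=\frac{1-\lambda}{1-\lambda\zeta}>1 .$$

Consider the stopping model with $z_0=0$ and $z_j=\lambda\zeta^{j-1}$ for $j\ge1$, so that $z_1=\lambda$ and $z_n=1$. Let $m_0=1$ and $m_j=\eta^{j-1}(\eta-1)$ for $j\ge1$. The process starts at site $i$ with probability proportional to $m_i\beta_1^{iT}$. Up to a common factor, the reward of a strategy is then the sum of its scaled rewards with weights $m_i$. We compute the limits of these sums as $T\to\infty$.

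Consider a stationary strategy whose first stopping site among $1,\dots,n$ is $j$. A start at $i<j$ earns at most $\lambda z_j$. A start at $i\ge j$ earns at most $\max\{z_i,\lambda z_n\}=z_i$. Since $m_0+\dots+m_{j-1}=\eta^{j-1}$, the total is at most

$$v_j=\lambda z_j\eta^{j-1}+\sum_{i\ge j}m_iz_i .$$

We have $v_j-v_{j+1}=z_j\eta^{j-1}(\lambda+\eta-1-\lambda\zeta\eta)=0$. So all $v_j$ are equal to $v_n=\eta^{n-1}(\lambda+\eta-1)$.

Now consider the Markov strategy that stops at epoch 0 if the initial site is positive, and otherwise waits until site $n$. It earns

$$\lambda+\sum_{i\ge1}m_iz_i=v_1+\lambda(1-\lambda).$$

By Remark 1.2, $\Pi(d)\ge1+\lambda(1-\lambda)/v_n$. As $n\to\infty$, $\eta\to1$ and $\eta^{n-1}\to\lambda^{-\lambda/(1-\lambda)}$, which gives the result. ■

**Remark 3.2.** Formula (3.2) represents two discount factors by a "present" of random duration followed by a "future", as in Harris and Laibson (2013). The constants have counterparts in information theory. The number $1+\Theta$ is the Shtarkov (1987) sum of the family of distributions $(q_1(t),\dots,q_K(t))$. The logarithm of the constant in Theorem 3.1 is the capacity of the Z-channel with crossover probability $\lambda$. We do not use these interpretations.

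We next require one strategy to serve all initial states. In the worst case nothing is then better than obeying the most patient criterion alone. The backward induction in the proof resembles the premature stopping of O'Donoghue and Rabin (1999). Here it is forced by a performance guarantee rather than by an equilibrium condition.

**Theorem 3.3.** *For every weighted discounted criterion, $\Pi^*(d)=1/\lambda$.*

**Proof.** Since $\lambda\beta_1^t\le d(t)\le\beta_1^t$, we have $V(x;\phi_1)\ge\lambda U_1(x;\phi_1)\ge\lambda V(x)$ for all $x$. Thus $\Pi^*(d)\le1/\lambda$.

Fix $\rho\in(\lambda,1)$. Choose $T$ with $\lambda'=d(T)/\beta_1^T<\rho$, and then $c>1$ with $\alpha=\rho-\lambda'c>0$. Put

$$\zeta=\frac{c}{c-\alpha(c-1)}\in(1,c],$$

and consider the stopping model with $z_j=\zeta^j$, $j=0,\dots,n$.

Suppose that a randomized stationary strategy $\sigma$ satisfies $V(x;\sigma)\ge\rho V(x)$ for all $x$. Let $p_j$ be its probability of stopping at site $j$. Define $Y_n=z_n$ and $Y_j=p_jz_j+(1-p_j)Y_{j+1}$. By (3.1), the scaled reward of $\sigma$ from a site $j<n$ is at most $p_jz_j+(1-p_j)\lambda'Y_{j+1}$, while the scaled value is at least $z_j$.

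We claim that $Y_{j+1}\le cz_j$ for $j=n-1,\dots,0$. For $j=n-1$ this holds because $\zeta\le c$. If it holds for some $j\ge1$, the guarantee at site $j$ gives $p_j+\lambda'c\ge\rho$, that is, $p_j\ge\alpha$. Then

$$Y_j\le z_j\big(c-p_j(c-1)\big)\le z_j\big(c-\alpha(c-1)\big)=cz_{j-1},$$

and the claim follows.

Consequently $V(0;\sigma)\le c$. Waiting until the last site gives $V(0)\ge\lambda\zeta^n$. For large $n$ this contradicts the guarantee at site 0. ■

**Remark 3.4.** Choose $k$ once, at epoch 0, with probability $\hat q_k/(1+\Theta)$, and follow $\phi_k$ forever. By Theorem 2.1, this lottery earns at least $V(x)/(1+\Theta)$ at every $x$. For equal weights it therefore guarantees the fraction $1/H_K$ of the value at all states. By Theorem 3.3, randomizing afresh at each step guarantees only $1/K$.

The remaining gap, between randomized and nonrandomized stationary strategies, is at most $K$ by Theorem 2.1. The following example shows that this constant is the best possible.

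**Example 3.5.** A single decision state lies on $K$ deterministic cycles. Cycle $i$ has length $M^{2i}$ and pays $e^cM^{3i}$ in its last period, where $c>0$ is fixed. The discount factors are $\exp(-cM^{-2l})$, with unnormalized weights $M^{-3l}$, $l=1,\dots,K$. Always choosing cycle $i$ earns

$$\sum_{l=1}^Ke^cM^{3(i-l)}\sum_{n\ge1}\exp\big(-c(nM^{2i}-1)M^{-2l}\big).$$

As $M\to\infty$, the terms with $l<i$ vanish exponentially, those with $l>i$ are $O(M^{i-l})$, and the sum tends to $1/(1-e^{-c})$.

Now choose cycle $i$ with probability proportional to $M^{-i}$ at every visit. A longer cycle precedes the first use of cycle $i$ with probability $O(1/M)$. The expected time spent on shorter cycles before that use is $\sum_{l<i}M^{i-l}M^{2l}=o(M^{2i})$. Hence the first use of cycle $i$ contributes at least $1-o(1)$ through the term $l=i$. The lower limit of $V^{rs}/V^s$ is thus at least $K(1-e^{-c})$, and $c$ is arbitrary.

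## IV. The computation of stationary strategies.

In this section the data are rational and $K$ is fixed. To *approximate* a number $v$ *within the factor* $c$ means to compute a number in $[v/c,v]$.

**Algorithm 4.1.**

1. For $k=1,\dots,K$, compute $\phi_k$ by linear programming.
2. Compute $V(\mu;\phi_k)$, $k=1,\dots,K$, by solving linear equations.
3. Return the best of these $K$ strategies.

The algorithm runs in polynomial time. By Theorem 2.1 it approximates $V(\mu)$, and hence $V^{rs}(\mu)$ and $V^s(\mu)$, within the factor $1+\Theta$.

For a converse we use the theorem of Fortune, Hopcroft, and Wyllie (1980). Given a directed graph and four distinct vertices $a,z,a',z'$, it is NP-complete to decide whether there are vertex-disjoint paths from $a$ to $z$ and from $a'$ to $z'$. The idea of placing copies of such a graph at the crossings of a network is due to Guruswami, Khanna, Rajaraman, Shepherd, and Yannakakis (2003).

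**Theorem 4.2.** *Fix rational weights $\lambda_1,\dots,\lambda_K$ and a constant $1\le c<L(\lambda)$. Given a model, an initial distribution, and $K$ discount factors, it is NP-hard to approximate $V^s(\mu)$ within the factor $c$. The same holds for $V^{rs}(\mu)$.*

**Proof.** Take an instance of the disjoint paths problem. We may delete the arcs leaving $z$ and $z'$, and add a loop at every other vertex without outgoing arcs.

Build a network on $K$ parallel one-way tracks. Write the reversal of $(1,\dots,K)$ as a product of adjacent transpositions. For each transposition $(l,l+1)$, in order, insert a fresh copy of the graph. Track $l$ enters it at $a$, and track $l+1$ enters it at $a'$. From $z$ the process continues on track $l+1$, and from $z'$ on track $l$. At the other vertices the actions are the outgoing arcs. All transitions are deterministic, and all rewards in the network are zero.

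Let $M$ be at least the number of states of the network, and define $\beta_k$ and $\tau_j$ by (2.4). Put

$$G_{ij}=\sqrt{\Lambda_{\min(i,j)}/\Lambda_{\max(i,j)}},\qquad i,j=1,\dots,K.$$

Lemma 2.2 provides $m_i>0$ with $\sum_im_iG_{ij}=1$ for all $j$ and $\sum_im_i=L(\lambda)$.

Start $i$ has probability proportional to $m_i/\sqrt{\Lambda_i}$ and leads in $\tau_i$ steps to the beginning of track $K+1-i$. The end of track $j$ leads in $\tau_j$ steps to a single reward $1/\sqrt{\Lambda_j}$, followed by absorption. We ignore the common normalizing factor. The probabilities and rewards are constants, and rational approximations to them change all values by a factor arbitrarily close to 1. The size of the model is polynomial in $M$.

A trajectory from start $i$ that spends $n$ steps in the network and ends on track $j$ contributes

$$m_i\,\frac{d(\tau_i+\tau_j+n)}{\sqrt{\Lambda_i\Lambda_j}} .$$

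By (2.5) this is at most $m_iG_{ij}+o(1)$. Since $\beta_K^M\to1$, it equals $m_iG_{ij}+o(1)$ when $n\le M$. The error terms tend to zero as $M\to\infty$ and do not depend on the graph.

If the disjoint paths exist, use them in every copy. This is a stationary strategy that takes start $i$ to track $i$ for each $i$. It earns $L(\lambda)-o(1)$.

Suppose that they do not exist, and fix a randomized stationary strategy. Within one copy let $h(x)$ and $h'(x)$ be the probabilities of reaching $z$ and $z'$ from $x$. Then $h+h'\le1$.

If $h(a)>0$, there is a path from $a$ to $z$ on which $h\ge h(a)$. Otherwise the process could reach $z$ only after entering the finite set $\{h<h(a)\}$, and the strong Markov property would give $h(a)<h(a)$. Likewise, if $h'(a')>0$, there is a path from $a'$ to $z'$ on which $h'\ge h'(a')$. Two such paths share a vertex, so

$$h(a)+h'(a')\le1 . \tag{4.1}$$

This inequality is trivial if either term is zero.

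By (4.1), the outcomes of entering at $a$ and at $a'$ can be coupled so that we never have both $a\to z$ and $a'\to z'$. Sample such a pair of outcomes independently in each copy. Each copy then acts on the track numbers as a nondecreasing partial map, undefined where the process stays in the copy forever. A trajectory enters each copy at most once. Hence its final track has the law of $j(i)$, where $j$ is a random nonincreasing partial map of the starts.

Fix a realization of $j$. Since $j$ is nonincreasing, the closed intervals with end points $i$ and $j(i)$ intersect pairwise. They therefore have a common integer point $l$. It follows that $G_{i,j(i)}\le G_{il}$ whenever $j(i)$ is defined, and

$$\sum_{i:\ j(i)\text{ defined}}m_iG_{i,j(i)}\le\sum_im_iG_{il}=1 .$$

Thus $V^{rs}(\mu)\le1+o(1)$. When $M$ also exceeds a suitable constant, approximation within the factor $c$ distinguishes the two cases. ■

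**Corollary 4.3.** *Assume that* P $\ne$ NP. *For each $K\ge2$, with the weights included in the input, the least constant factor within which $V^s(\mu)$ can be approximated in polynomial time is $K$. For equal weights the infimum of the attainable factors lies between $(H_K+3)/4$ and $H_K$. The same statements hold for $V^{rs}(\mu)$.*

**Proof.** The upper bounds follow from Algorithm 4.1 and (1.1). The lower bounds follow from Theorem 4.2. Indeed, $L(\lambda)\to K$ when all the ratios $\Lambda_{k-1}/\Lambda_k$ tend to zero, and $L(\lambda)\ge(H_K+3)/4$ for equal weights. ■

## References

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S. and Trivedi, A. (2026). Social Welfare under Heterogeneous Time Preferences. arXiv:2605.12251.

Blackwell, D. (1962). Discrete Dynamic Programming. *Ann. Math. Statist.* **33**, 719–726.

Blackwell, D. (1965). Discounted Dynamic Programming. *Ann. Math. Statist.* **36**, 226–235.

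Feinberg, E. A. (2000). Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. *Math. Oper. Res.* **25**, 130–140.

Feinberg, E. A. and Shwartz, A. (1994). Markov Decision Models with Weighted Discounted Criteria. *Math. Oper. Res.* **19**, 152–168.

Fortune, S., Hopcroft, J. and Wyllie, J. (1980). The Directed Subgraph Homeomorphism Problem. *Theoret. Comput. Sci.* **10**, 111–121.

Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B. and Yannakakis, M. (2003). Near-Optimal Hardness Results and Approximation Algorithms for Edge-Disjoint Paths and Related Problems. *J. Comput. System Sci.* **67**, 473–496.

Harris, C. and Laibson, D. (2013). Instantaneous Gratification. *Quart. J. Econom.* **128**, 205–248.

Jackson, M. O. and Yariv, L. (2015). Collective Dynamic Choice: The Necessity of Time Inconsistency. *Amer. Econom. J.: Microeconomics* **7**(4), 150–178.

Leinster, T. and Willerton, S. (2013). On the Asymptotic Magnitude of Subsets of Euclidean Space. *Geom. Dedicata* **164**, 287–310.

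O'Donoghue, T. and Rabin, M. (1999). Doing It Now or Later. *Amer. Econom. Rev.* **89**, 103–124.

Pitis, S. (2023). Consistent Aggregation of Objectives with Diverse Time Preferences Requires Non-Markovian Rewards. *Advances in Neural Information Processing Systems* **36**.

Shtarkov, Yu. M. (1987). Universal Sequential Coding of Single Messages. *Problems Inform. Transmission* **23**, 175–186.
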